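\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\I}{\mathsf{I}}
\allowdisplaybreaks

\begin{document}
\title{On the Exact Capacity Region of the IM/DD Broadcast Channel Below an Explicit Peak Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical downlink with intensity modulation and direct detection (IM/DD) can be described by a Gaussian broadcast channel whose input lies in $[0,A]$. Existing results identify its capacity region only asymptotically. This paper adds random flips to Zhang and Chaaban's superposition of evenly-spaced discrete uniform inputs. For two users, the resulting inner bound is strictly larger than theirs for every $A$ and all noise levels $\sigma_1<\sigma_2$. The on-off keying (OOK) version of the scheme is then shown to achieve the entire capacity region whenever $A\le7\sigma_1/3$, where $\sigma_1$ is the smallest noise level. This holds for any number of users, with or without an average constraint. For two users with $\sigma_2\ge20\sigma_1$ and a peak constraint only, the threshold is found exactly: OOK is optimal if and only if $A/\sigma_1\le3.3318\ldots$, the single-user threshold. Some condition on the noise ratio is needed here, since we exhibit a channel in which OOK achieves the capacity of each link but not the capacity region.
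\end{abstract}

\section{Introduction}

In optical wireless systems based on intensity modulation and direct detection (IM/DD), the transmit signal is nonnegative and peak-limited. The usual model is a Gaussian channel with input in $[0,A]$ and noise variance $\sigma^2$ \cite{LMW}. For a point-to-point (P2P) link, the optimal input is discrete \cite{Smith}. Moreover, equiprobable on-off keying (OOK) is optimal precisely when $A/\sigma\le3.3318\ldots$ \cite{SS,DAPS}, so the capacity is known exactly in this range.

Much less is known about the broadcast channel (BC). Chaaban, Rezki and Alouini \cite{CRA} gave bounds that agree as the signal-to-noise ratio (SNR) tends to zero and have a constant gap at high SNR. Zhang and Chaaban \cite{ZC} superimposed two evenly-spaced discrete uniform (ESDU) inputs, and their main theorem is a computable inner bound that numerically improves on the truncated-Gaussian bound of \cite{CRA}. Yang, Li and Wang \cite{YLW} later treated any number of users and gave bounds that match asymptotically at high SNR. To our knowledge, the capacity region has not been determined at any fixed $A>0$ with unequal noise levels.

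The obstacle is the converse. Once the input is assumed to be on-off, a binary symmetric auxiliary channel suffices for two users, by the work of Geng, Nair, Shamai and Wang \cite{GNSW}. However, a weighted sum rate involves differences of mutual informations and is not concave in the conditional input law. Hence first-order conditions cannot by themselves exclude intermediate intensities, as they do for the P2P channel \cite{DAPS} and the wiretap channel \cite{FBD}.

In this paper, we enlarge the inner bound of \cite{ZC} and prove a matching converse below an explicit peak threshold. Write $\sigma_1<\sigma_2<\cdots$ for the noise levels.
\begin{itemize}
\item For two users under a peak constraint, the new region strictly contains the inner bounds of \cite[Thm.~1]{ZC} and \cite[Thm.~1]{YLW} for all parameters (Theorem~\ref{thm:inner}).
\item For any number of users, its OOK version is the capacity region under an explicit condition, which holds whenever $A\le7\sigma_1/3$. An average constraint is allowed (Theorem~\ref{thm:cap}).
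\item For two users under a peak constraint with $\sigma_2\ge20\sigma_1$, OOK is optimal exactly up to the P2P threshold of receiver 1. This is false for general noise ratios (Theorem~\ref{thm:sharp}).
\end{itemize}
The converse follows the pattern of Wyner and Ziv \cite{WZ} and Bergmans \cite{Berg}. Its new ingredient is a version of Mrs.\ Gerber's lemma that holds for all inputs in $[0,A]$, after a term linear in the input law is added to the mutual information. This term cancels in every rate.

Sec.~II sets up the problem, and Sec.~III contains the scheme and the theorems. Sec.~IV evaluates the constants, and Sec.~V lists what remains open. The lemmas are proved in the appendices.

\emph{Notations:} Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. The $\mathcal N(0,v)$ density is $\phi_v$, with $\phi=\phi_1$. The variable $N\sim\mathcal N(0,1)$ is independent of all others. We write $\I(K,\Delta,\sigma)=I(X;X+\sigma N)$ for the rate of the ESDU input on $\{0,\Delta,\dots,(K-1)\Delta\}$. If $S=-1$ with probability $p$ and $S=1$ otherwise, then $I(S;\sqrt sS+N)$ equals
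\begin{equation}
\B(p,s)=-(1-p)\,\E\log\bigl(1-p+pe^{-2s-2\sqrt sN}\bigr)-p\,\E\log\bigl(p+(1-p)e^{-2s-2\sqrt sN}\bigr).
\end{equation}
Note that $\B(p,s)=\B(1-p,s)$.

\section{Channel Model and Objective}

Receiver $k\in\{1,\dots,L\}$ observes $Y_k=X+Z_k$, where $X\in[0,A]$, $A>0$, $Z_k\sim\mathcal N(0,\sigma_k^2)$ and $0<\sigma_1<\dots<\sigma_L$. Put
\[
s_k=\frac{A^2}{4\sigma_k^2}.
\]
The BC is degraded, so its capacity region $\mathcal C$ is the closure of the set of nonnegative rates with
\begin{equation}\label{eq:single}
R_k\le I(U_k;Y_k|U_{k+1})=I(X;Y_k|U_{k+1})-I(X;Y_k|U_k),\qquad 1\le k\le L,
\end{equation}
for some Markov chain $U_L-\dots-U_2-U_1=X$, where $U_{L+1}$ is constant \cite[Ch.~5]{EK}, \cite[Lemma~2]{YLW}. Adding the constraint $\E X\le\alpha A$, with $\alpha\in(0,\frac12]$, gives the capacity region $\mathcal C_\alpha$ under peak and average constraints.

The benchmark concerns $L=2$. Take positive integers $K_1,K_2$ with $K=K_1K_2\ge2$, and let $\Delta=A/(K-1)$. The scheme of \cite{ZC} sends $X=X_1+X_2$ with independent ESDU summands. Here $X_1$ has $K_1$ points of spacing $\Delta$, and $X_2$ has $K_2$ points of spacing $K_1\Delta$. It achieves
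\begin{equation}\label{eq:zc}
R_1\le\I(K_1,\Delta,\sigma_1),\qquad R_2\le\I(K,\Delta,\sigma_2)-\I(K_1,\Delta,\sigma_2).
\end{equation}
Let $\mathcal S$ be the closed convex hull of all these pairs. The region of \cite[Thm.~1]{ZC} is a subset of $\mathcal S$, obtained by bounding each term of \eqref{eq:zc}. The region of \cite[Thm.~1]{YLW} is also a subset, obtained by bounding the limit $K_1\to\infty$. Our objective is to enlarge $\mathcal S$ and to find when the enlargement reaches $\mathcal C$.

We use the following P2P result \cite[Thm.~3 and Remark~2]{DAPS}. Equiprobable OOK achieves the capacity of link $k$ if and only if
\begin{equation}\label{eq:sstar}
s_k\le s_*=(1.66592\ldots)^2=2.7753\ldots.
\end{equation}
The only numerical fact about $s_*$ that the proofs need is $11/4<s_*<\sqrt8$.

\section{Proposed Scheme and Capacity Region}

We keep the ESDU input $X=X_1+X_2$, but let user 1 perturb the layer of user 2. Group the $K_2$ values of $X_2$ into adjacent pairs, leaving one value alone if $K_2$ is odd. Let $U_2$ be uniform on these $K_2$ values. Let $X_2$ be the partner of $U_2$ with probability $p$, and $U_2$ itself otherwise. An unpaired value is never changed, so $X_2$ remains uniform.

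For $K_1=1$ and $K_2=2$, this is Cover's modulo-two superposition \cite{Cover} applied to OOK. It extends to $L$ users as follows. Given $0=p_0\le p_1\le\dots\le p_L=\alpha\le\frac12$, choose independent bits $Q_k$ such that $Q_1\oplus\dots\oplus Q_k$ is Bernoulli$(p_k)$. Set $X=A(Q_1\oplus\dots\oplus Q_L)$ and $U_k=Q_k\oplus\dots\oplus Q_L$ for $k\ge2$. Then $\E X=\alpha A$, and \eqref{eq:single} becomes
\begin{equation}\label{eq:ook}
R_k\le\B(p_k,s_k)-\B(p_{k-1},s_k),\qquad1\le k\le L.
\end{equation}
Let $\mathcal B_\alpha$ be the union of these sets of nonnegative rates over $p_1,\dots,p_{L-1}$. It is compact and achievable. To prove it optimal, we first compare an arbitrary input with the binary input of the same mean.

\subsection{P2P Comparison Bounds}

Let $\xi=2X/A-1\in[-1,1]$. At $s=s_k$, link $k$ is equivalent to $\xi\mapsto s\xi+\sqrt sN$. Write $n_x(y)=\phi_s(y-sx)$ for the transition density, and define
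\[
\Psi_s(u)=\E\log\cosh(u+\sqrt sN),\qquad m_s=\Psi_s''.
\]
The input on $\{\pm1\}$ with mean $\tanh h$ has output density $g_h(y)=\phi_s(y)e^{-s/2}\cosh(h+y)/\cosh h$. Therefore
\begin{equation}\label{eq:d}
d(x,h,s)\triangleq D(n_x\|g_h)=\tfrac s2(1+x^2)-\Psi_s(h+sx)+\log\cosh h.
\end{equation}
Let $T_x$ have the triangular density on $[-1,1]$ with mode $x$. Integrating by parts twice gives, for $\psi\in C^2$,
\begin{equation}\label{eq:interp}
\tfrac{1+x}2\psi(1)+\tfrac{1-x}2\psi(-1)-\psi(x)=\tfrac{1-x^2}2\,\E\psi''(T_x).
\end{equation}
For $\psi=d(\cdot,h,s)$, the right side is $\frac s2(1-x^2)(1-\tau(x,h,s))$, where $\tau(x,h,s)=s\,\E m_s(h+sT_x)$. Our conditions are stated through
\begin{align}
\theta(s)&=\tau(0,0,s)=\tfrac2s\bigl(\Psi_s(s)-\Psi_s(0)\bigr),\\
\gamma(s)&=\sqrt{\frac2{\pi s}\Bigl(r-\bigl(1-\tfrac s3\bigr)r^2+\tfrac34r^3\Bigr)}+\frac{r^2}{\pi e},\qquad r=\frac{12s}{12s+7}.\label{eq:gamma}
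\end{align}

\begin{lemma}[Binary information density]\label{lem:tau}
For all $x\in[-1,1]$, $h\in\mathbb R$ and $s>0$, we have $0\le\tau(x,h,s)\le\theta(s)$. Also, $\theta(s)\le1$ if and only if $s\le s_*$. For $s\le3$,
\[
|\partial_s\tau(x,h,s)|\le\gamma(s)-r^2/(\pi e).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tau}.
\end{IEEEproof}

Now let $P$ be any law of $\xi$, with output density $f$ and mutual information $I_P(s)$. Associate with $P$ the quantities $p$, $h$, $\delta$ and $D_P$ given by
\[
\E\xi=1-2p=\tanh h,\qquad\delta=\E[1-\xi^2],\qquad D_P(s)=D(f\|g_h).
\]
Since $I_P(s)=\E d(\xi,h,s)-D_P(s)$, identity \eqref{eq:interp} yields
\begin{equation}\label{eq:J}
J_P(s)\triangleq\tfrac2s\bigl(\B(p,s)-I_P(s)\bigr)=\E\bigl[(1-\xi^2)(1-\tau(\xi,h,s))\bigr]+\tfrac2sD_P(s).
\end{equation}
If $\delta=0$, which includes the cases $h=\pm\infty$, both terms on the right are zero. Thus $J_P$ is the normalized gain from randomly rounding $\xi$ to $\pm1$ while preserving its mean.

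\begin{lemma}[Rounding gain]\label{lem:round}
For every $P$ and $0<s\le3$,
\[
\delta(1-\theta(s))\le J_P(s)\le\delta,\qquad J_P'(s)\ge-\delta\gamma(s).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:round}.
\end{IEEEproof}

\begin{lemma}[Mrs.\ Gerber's lemma for OOK]\label{lem:mgl}
Let $0<s'<s\le\sqrt8$. Then $\B(\cdot,s)$ is strictly increasing on $[0,\frac12]$. The function $\mathsf M$ defined on $[0,\B(\frac12,s)]$ by $\mathsf M(\B(p,s))=\B(p,s')$ is convex, and its slope is at least $s'/s$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mgl}.
\end{IEEEproof}

We also record a consequence of \eqref{eq:d}. For every $s>0$, with $\tanh h=1-2p$,
\begin{equation}\label{eq:nu}
\partial_p\B(p,s)=d(-1,h,s)-d(1,h,s)=2s\,\nu_s(h),\qquad\nu_s(h)\triangleq\frac{\Psi_s(h+s)-\Psi_s(h-s)}{2s}.
\end{equation}
As $h\to\infty$ we have $\nu_s(h)\to1$. Hence $\B(p,s)=2sp+o(p)$ as $p\to0$.

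\begin{lemma}[Widely separated SNRs]\label{lem:sep}
Let $1\le s\le\sqrt8$ and $0<s'\le s/400$. For every $P$, $x\in[-1,1]$ and $h\in\mathbb R$,
\begin{align}
D_P(s')/s'&\le D_P(s)/s,\label{eq:sepD}\\
\tau(x,0,s')-\tau(x,h,s')&\le\theta(s)-\tau(x,h,s).\label{eq:septau}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sep}.
\end{IEEEproof}

\subsection{BC Inner Bound and Capacity Region}

\begin{thm}[A strictly larger inner bound]\label{thm:inner}
Let $L=2$, let $K_1,K_2,K,\Delta$ be as in \eqref{eq:zc}, and put $\beta=2\lfloor K_2/2\rfloor/K_2$. For $p\in[0,\frac12]$, all nonnegative pairs with
\begin{subequations}\label{eq:inner}
\begin{align}
R_1&\le\I(K_1,\Delta,\sigma_1)+\beta\,\B\Bigl(p,\frac{\Delta^2}{4\sigma_1^2}\Bigr),\\
R_2&\le\I(K,\Delta,\sigma_2)-\I(K_1,\Delta,\sigma_2)-\beta\,\B\Bigl(p,\frac{K_1^2\Delta^2}{4\sigma_2^2}\Bigr)
\end{align}
\end{subequations}
belong to $\mathcal C$. For every $A>0$ and $\sigma_1<\sigma_2$, the closed convex hull of these pairs strictly contains $\mathcal S$.
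\end{thm}
\begin{IEEEproof}
\emph{Achievability.} In the proposed scheme, $I(X;Y_2)=\I(K,\Delta,\sigma_2)$ and
\[
I(X;Y_k|U_2)=\I(K_1,\Delta,\sigma_k)+I(X_2;Y_k|U_2).
\]
The value of $U_2$ is paired with probability $\beta$. Revealing $X_1$ therefore gives $I(X_2;Y_2|U_2)\le\beta\B(p,K_1^2\Delta^2/4\sigma_2^2)$.

For receiver 1, fix a paired value of $U_2$, and center the output between the two blocks of inputs. Up to a reflection, the output is $Y=SG+Z_1$. Here the sign $S$ identifies $X_2$ and has mean $\tanh h=1-2p$, while $G\ge\Delta/2$ is independent of $S$. Bounding entropy by cross-entropy gives
\[
H(S|Y)\le\E\log\bigl(1+e^{-2hS-\Delta SY/\sigma_1^2}\bigr).
\]
Since $SY=G+SZ_1$, the right side is largest when $G\equiv\Delta/2$, and in that case the bound is an equality. Hence $I(S;Y)\ge\B(p,\Delta^2/4\sigma_1^2)$, and \eqref{eq:inner} follows from \eqref{eq:single}.

\emph{Strict inclusion.} The choice $p=0$ gives \eqref{eq:zc}. Let $c_K=\I(K,A/(K-1),\sigma_2)$, with output density $f_K$. Let $c_\infty$ and $f_\infty$ be the corresponding rate and density for the continuous uniform input on $[0,A]$.

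The function $i(x)=D(\mathcal N(x,\sigma_2^2)\|f_\infty)$ is convex because $f_\infty$ is log-concave. It is also analytic, unbounded and symmetric about $A/2$. So $i(0)=i(A)$ strictly exceeds its average $c_\infty$ over $[0,A]$. The two inputs can be coupled within distance $A/K$, and joint convexity then gives $D(f_K\|f_\infty)=O(K^{-2})$. By the trapezoidal rule,
\[
c_K=\frac1K\sum_{j=0}^{K-1}i\Bigl(\frac{jA}{K-1}\Bigr)-D(f_K\|f_\infty)=c_\infty+\frac{i(0)-c_\infty}K+O(K^{-2}).
\]
Thus $c=\sup_Kc_K$ is attained at some $K_0$. Moreover, for some $\epsilon>0$, all but finitely many $K$ have $c_K\le c-\epsilon$.

Let $\mu_0=\sigma_1^2/\sigma_2^2$. The mutual information of a nonconstant input is strictly concave in the SNR \cite{GWSV}. So $\I(K_1,\Delta,\sigma_2)>\mu_0\I(K_1,\Delta,\sigma_1)$ for $K_1\ge2$, while both sides vanish for $K_1=1$. We claim that $R_2+\mu R_1\le c$ on $\mathcal S$ for some $\mu>\mu_0$. For the finitely many exceptional $K$, this follows from the strict inequalities. For all other $K$, it follows from $R_2+\mu_0R_1\le c-\epsilon$ and the boundedness of $R_1$.

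In contrast, the corner of \eqref{eq:inner} with $K_1=1$ and $K_2=K_0$ satisfies
\[
R_2+\mu R_1=c+\frac{\beta p\Delta^2}{2\sigma_1^2}(\mu-\mu_0)+o(p),
\]
which exceeds $c$ for small $p>0$.
\end{IEEEproof}

\begin{remark}
Each term of \eqref{eq:inner} is a one-dimensional integral. Replacing the $\I$ terms by the bounds of \cite[Lemmas~2 and~3]{ZC} keeps the region achievable, and setting $p=0$ then gives \cite[Thm.~1]{ZC}. The strict inclusion shows that no sharpening of those bounds could make \eqref{eq:zc} reach capacity.
\end{remark}

\begin{thm}[Exact capacity region]\label{thm:cap}
Let $L\ge2$. Suppose that $s_1\le s_*$ and
\begin{equation}\label{eq:Theta}
\Theta\triangleq\theta(s_L)+\sum_{k=1}^{L-1}\min\Bigl\{\theta(s_k),\int_{s_{k+1}}^{s_k}\gamma(s)\,ds\Bigr\}\le1.
\end{equation}
Then $\mathcal C=\mathcal B_{1/2}$, and $\mathcal C_\alpha=\mathcal B_\alpha$ for every $\alpha\in(0,\frac12]$. The hypotheses hold whenever $A\le7\sigma_1/3$, for all $L$ and $\sigma_2,\dots,\sigma_L$.
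\end{thm}
\begin{IEEEproof}
Only the converse remains. Put $t_L=\theta(s_L)$ and
\[
t_k=t_{k+1}+\min\Bigl\{\theta(s_k),\int_{s_{k+1}}^{s_k}\gamma(s)\,ds\Bigr\},\qquad k<L.
\]
Lemma~\ref{lem:tau} gives $\theta'\le\gamma$, so downward induction yields $\theta(s_k)\le t_k\le\Theta\le1$. For a law $P$ on $[-1,1]$, define the corrected information
\[
\tilde I_k(P)=I_P(s_k)+\tfrac{s_k}2(1-t_k)\delta=\B(p,s_k)-\tfrac{s_k}2e_k,\qquad e_k=J_P(s_k)-(1-t_k)\delta.
\]
By Lemma~\ref{lem:round}, $e_k\ge0$. Hence
\begin{equation}\label{eq:range}
0\le\tilde I_k(P)\le\B(p,s_k).
\end{equation}
The same lemma shows that $J_P(s_{k+1})-J_P(s_k)$ is at most $\delta\theta(s_k)$, and also at most $\delta\int_{s_{k+1}}^{s_k}\gamma$. Therefore $e_{k+1}\le e_k$.

Let $\mathsf M_k$ be the function of Lemma~\ref{lem:mgl} for $(s,s')=(s_k,s_{k+1})$. Its slope is at least $s_{k+1}/s_k$, so for every $P$,
\begin{equation}\label{eq:key}
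\mathsf M_k\bigl(\tilde I_k(P)\bigr)\le\B(p,s_{k+1})-\tfrac{s_{k+1}}2e_k\le\tilde I_{k+1}(P).
\end{equation}

Take any chain in \eqref{eq:single}, and let $a_{k,j}=\E\,\tilde I_k(P_{\xi|U_j})$. The correction is linear in $P$, so its average does not depend on $j$. Consequently,
\[
I(U_k;Y_k|U_{k+1})=a_{k,k+1}-a_{k,k}.
\]
By \eqref{eq:range}, we can define $p_k\in[0,\frac12]$ through $a_{k,k+1}=\B(p_k,s_k)$. Jensen's inequality and \eqref{eq:key} give $a_{k+1,k+1}\ge\mathsf M_k(a_{k,k+1})=\B(p_k,s_{k+1})$. Also $a_{1,1}\ge0=\B(p_0,s_1)$, where $p_0=0$. Thus
\[
0\le I(U_k;Y_k|U_{k+1})\le\B(p_k,s_k)-\B(p_{k-1},s_k),
\]
which also forces $p_{k-1}\le p_k$. If $\E X\le\alpha A$, then \eqref{eq:range} applied to $P_\xi$ gives $p_L\le\alpha$. Raising $p_L$ to $\alpha$, or to $\frac12$ without an average constraint, proves the converse.

Finally, $\theta(0+)=0$, so $\Theta\le\int_0^{s_1}\gamma$. If $A\le7\sigma_1/3$, then $s_1\le49/36<s_*$, and this integral is below $1$ by \eqref{eq:integral}.
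\end{IEEEproof}

\begin{remark}
Differentiating $s\theta(s)$ gives $\E\tanh^2(\sqrt sN)+\E\tanh^2(s+\sqrt sN)$, as in \cite{DAPS}. Both terms increase strictly, the second being one minus the binary minimum mean-square error. Hence $\theta(s)<1$ for $s<s_*$. Moreover, $\Theta$ is at most $\theta(s_1)+\int_0^{s_2}\gamma$, and at most $\theta(s_L)+\int_{s_L}^{s_1}\gamma$. So Theorem~\ref{thm:cap} covers any fixed $s_1<s_*$, uniformly in $L$, once $\sigma_2/\sigma_1$ is large enough or $\sigma_L/\sigma_1$ is close enough to $1$.
\end{remark}

\begin{thm}[The OOK threshold]\label{thm:sharp}
Let $L=2$, with a peak constraint only.
\begin{enumerate}
\item[(a)] If $\sigma_2\ge20\sigma_1$, then $\mathcal C=\mathcal B_{1/2}$ if and only if $A\le2\sqrt{s_*}\,\sigma_1$.
\item[(b)] If $A=\sqrt{11}\,\sigma_1=2\sigma_2$, then OOK achieves the capacity of each link, but inputs in $\{0,A\}$ do not achieve all of $\mathcal C$.
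\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) If $s_1>s_*$, the capacity of link 1 exceeds $\B(\frac12,s_1)$, so $\mathcal C\ne\mathcal B_{1/2}$. If $s_1<1$, Theorem~\ref{thm:cap} applies. For $1\le s_1\le s_*$, we change the correction and set
\[
\tilde I_1(P)=I_P(s_1),\qquad\tilde I_2(P)=I_P(s_2)+\tfrac{s_2}2\E\bigl[(1-\xi^2)(1-\tau(\xi,0,s_2))\bigr].
\]
Again write $\tilde I_k(P)=\B(p,s_k)-\frac{s_k}2e_k$. Then $e_1=J_P(s_1)\ge0$, and \eqref{eq:J} gives
\[
e_2=\E\bigl[(1-\xi^2)(\tau(\xi,0,s_2)-\tau(\xi,h,s_2))\bigr]+\tfrac2{s_2}D_P(s_2).
\]
Lemma~\ref{lem:sep} and $\theta(s_1)\le1$ imply $e_2\le e_1$, so \eqref{eq:key} holds for $k=1$. Also, $I_P(s_2)\le\E d(\xi,0,s_2)$ and \eqref{eq:interp} give $\tilde I_2(P)\le\B(\frac12,s_2)$.

Define $p_1\in[0,\frac12]$ by $I(X;Y_1|U_2)=\B(p_1,s_1)$. The correction is still linear in $P$, so Jensen's inequality yields
\[
I(U_2;Y_2)=\tilde I_2(P_\xi)-\E\,\tilde I_2(P_{\xi|U_2})\le\B(\tfrac12,s_2)-\B(p_1,s_2).
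\]

(b) Here $s_1=11/4$ and $s_2=1$, and both are below $s_*$. Inputs in $\{0,A\}$ achieve exactly $\mathcal B_{1/2}$, because the converse of Theorem~\ref{thm:cap} needs only Lemma~\ref{lem:mgl} when $\delta=0$. Put
\[
p=\frac{1-\tanh2}2,\qquad\kappa=\frac{\nu_{s_1}(2)}{\nu_{s_2}(2)},\qquad\lambda=\frac{\kappa s_1}{s_2}.
\]
By Lemma~\ref{lem:mgl} and \eqref{eq:nu}, the choice $p_1=p$ maximizes $R_1+\lambda R_2$ over $\mathcal B_{1/2}$.

Let $U_2$ be a fair sign and $\xi=U_2\xi'$. Here $\xi'$ is independent of $U_2$ and equals $x$ with probability $p$ and $1$ otherwise. At $x=-1$, this attains the maximum just described. Each mutual information in \eqref{eq:single} is an average of $d(\cdot,2,s_k)$ or $d(\cdot,0,s_2)$, up to a divergence of order $(1+x)^2$. So the derivative of $R_1+\lambda R_2$ at $x=-1$ is
\[
p\,\partial_x\bigl[d(x,2,s_1)-\lambda d(x,2,s_2)+\lambda d(x,0,s_2)\bigr]_{x=-1}=ps_1\bigl[\Psi_{11/4}'(\tfrac34)+2\kappa\Psi_1'(1)-1\bigr].
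\]
This is positive by \eqref{eq:counter}. Moving $x$ slightly inward therefore gives a point of $\mathcal C$ outside $\mathcal B_{1/2}$.
\end{IEEEproof}

\section{Numerical Results}

This section supplies the two evaluations used above. They need only elementary functions and tabulated values of the normal distribution. Table~\ref{tab} collects the resulting ranges.

\begin{table}[h]
\centering
\caption{Optimality of OOK under a peak constraint}\label{tab}
\begin{tabular}{llll}
\hline
Users and noise levels&$A/\sigma_1$&$10\log_{10}(A/\sigma_1)$, rounded&$\mathcal C=\mathcal B_{1/2}$?\\
\hline
any&$\le7/3$&$\le3.68$ dB&yes\\
$L=2$, $\sigma_2\ge20\sigma_1$&$\le2\sqrt{s_*}$&$\le5.23$ dB&yes\\
$L=2$, $\sigma_2=\sqrt{11}\,\sigma_1/2$&$=\sqrt{11}$&$5.21$ dB&no\\
any&$>2\sqrt{s_*}$&$>5.23$ dB&no\\
\hline
\end{tabular}
\end{table}

\subsection{The Range $A\le7\sigma_1/3$}

At $s=49/36$, we have $r=7/10$ in \eqref{eq:gamma}. Let $l=\log(10/3)$. The integrals of $r/s$, $r^2/s$ and $r^3/s$ over $[0,49/36]$ are $l$, $l-0.7$ and $l-0.945$, respectively. The integral of $r^2$ is $\Omega=\frac7{12}(\frac{91}{30}-2l)<0.365$. By the Cauchy--Schwarz inequality,
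\begin{equation}\label{eq:integral}
\int_0^{49/36}\gamma(s)\,ds\le\sqrt{\frac{49}{36}\cdot\frac2\pi\Bigl(0.7+\tfrac34(l-0.945)+\tfrac\Omega3\Bigr)}+\frac\Omega{\pi e}<0.939+0.043<1.
\end{equation}

\subsection{The Channel $A=\sqrt{11}\,\sigma_1=2\sigma_2$}

For $u>0$, let $b(u,v)=\Pb[\sqrt v|N|\le u]$ and $a(u,v)=\E|u+\sqrt vN|=u\,b(u,v)+2v\phi_v(u)$. With the variable $V$ of Appendix~\ref{app:tau}, equation \eqref{eq:mix} gives $\Psi_s'(u)=\E b(u,s+V)$. It also gives $\Psi_s(\pm u)=\E a(u,s+V)$ up to an additive constant.

Differentiation shows that $b$ is convex in $v$ for $v\ge u^2/3$, and that $a$ is concave in $v$ for $v\ge u^2$. In addition, $b$ is increasing and concave in $1/v$. We apply Jensen's inequality with $\E V=\pi^2/12$ and with $\E[1/(1+V)]\le12/19$, which is \eqref{eq:rho} at $s=1$. This gives
\begin{align*}
\Psi_{11/4}'(\tfrac34)&\ge b\bigl(\tfrac34,\tfrac{11}4+\tfrac{\pi^2}{12}\bigr)>0.308,&
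\nu_{11/4}(2)&\ge\tfrac2{11}\bigl[\tfrac{19}4-a\bigl(\tfrac34,\tfrac{11}4+\tfrac{\pi^2}{12}\bigr)\bigr]>0.568,\\
\Psi_1'(1)&\ge b\bigl(1,1+\tfrac{\pi^2}{12}\bigr)>0.540,&
\nu_1(2)&\le\tfrac12\bigl[a\bigl(3,\tfrac{19}{12}\bigr)-a\bigl(1,\tfrac{19}{12}\bigr)\bigr]<0.852.
\end{align*}
Hence $\kappa>2/3$, and
\begin{equation}\label{eq:counter}
\Psi_{11/4}'(\tfrac34)+2\kappa\Psi_1'(1)>1.028.
\end{equation}

\section{Conclusions and Open Questions}

Random flips strictly enlarge the two-user ESDU inner bound for all parameters with $\sigma_1<\sigma_2$. With OOK, they achieve the capacity region for any number of users when $A\le7\sigma_1/3$. For two users with $\sigma_2\ge20\sigma_1$ and a peak constraint only, they do so exactly up to the P2P threshold.

We have not determined the largest constant $c$ such that $A\le c\sigma_1$ makes OOK optimal for all noise profiles. Theorems~\ref{thm:cap} and~\ref{thm:sharp} show that $7/3\le c<\sqrt{11}$, so it lies strictly below the P2P threshold. The exact region also remains open whenever OOK is suboptimal. A first question there is whether finitely many intensity levels always suffice.

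\appendices

\section{Proof of Lemma \ref{lem:tau}}\label{app:tau}

We use the fact that the logistic law is a Gaussian scale mixture \cite{AM}. Let $V=\sum_{j\ge1}V_j$, where the $V_j$ are independent exponential variables with means $1/(2j^2)$. Then
\[
\E e^{-Vz^2/2}=\prod_{j\ge1}\Bigl(1+\frac{z^2}{4j^2}\Bigr)^{-1}=\frac{\pi z/2}{\sinh(\pi z/2)},
\]
which is the characteristic function of the density $\frac12\operatorname{sech}^2u$. Thus
\begin{equation}\label{eq:mix}
m_s(u)=2\,\E\phi_{s+V}(u),\qquad\E V=\frac{\pi^2}{12},\qquad\E\frac1V=\int_0^\infty z\,\E e^{-Vz^2/2}dz=\frac{14\zeta(3)}{\pi^2}<\frac{12}7.
\end{equation}
Put $v=s+V$ and $\rho=s/v$. Since $\rho$ is increasing and concave in $1/V$,
\begin{equation}\label{eq:rho}
\E\rho\le r.
\end{equation}

Slicing the triangular density into its level sets gives the representation
\begin{equation}\label{eq:tri}
T_x=x(1-\Lambda)+\Lambda W,
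\end{equation}
where $\Lambda$ has density $2\ell$ on $[0,1]$, and $W$ is independent and uniform on $[-1,1]$. Hence $\E T_x^2=(1+x^2)/6\le1/3$, and
\begin{equation}\label{eq:layers}
\tau(x,h,s)=2\int_0^1\Pb\bigl[|w_\ell+\sqrt vN|\le s\ell\bigr]d\ell,\qquad w_\ell=h+sx(1-\ell).
\end{equation}
Each probability is largest at $w_\ell=0$, so $0\le\tau\le\theta$.

The equiprobable binary input achieves P2P capacity if and only if $d(x,0,s)\le d(1,0,s)$ on $[-1,1]$ \cite{Smith}. By \eqref{eq:interp}, this means that $\tau(x,0,s)\le1$ for $|x|<1$, which is equivalent to $\theta(s)\le1$. The second claim now follows from \eqref{eq:sstar}.

For the last claim, let $z=(h+sT_x)/\sqrt v$. Differentiating $\tau=2s\,\E\phi_v(h+sT_x)$ gives
\[
\partial_s\tau=\E\Bigl[\sqrt{\frac{2\rho}{\pi s}}\,e^{-z^2/2}\Bigl(1-\frac\rho2-\sqrt{s\rho}\,T_xz+\frac\rho2z^2\Bigr)\Bigr].
\]
By Cauchy--Schwarz, the square of the last factor is at most
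\[
\bigl[(1-\tfrac\rho2)^2+s\rho T_x^2+\tfrac{\rho^2}2\bigr]\bigl(1+z^2+\tfrac{z^4}2\bigr).
\]
Using $1+z^2+z^4/2\le e^{z^2}$ and the independence of $T_x$ and $V$, we obtain
\[
(\partial_s\tau)^2\le\frac2{\pi s}\E\,\Pi(\rho),\qquad\Pi(\rho)=\rho-c\rho^2+\tfrac34\rho^3,\quad c=1-\tfrac s3\in[0,1].
\]
As a function of $s/V$, the quantity $\Pi(\rho)$ has derivative $(1-\rho)^2\Pi'(\rho)>0$. The derivative of this expression in $\rho$ is
\[
-(1-\rho)\bigl[9\rho^2-(\tfrac92+6c)\rho+2+2c\bigr].
\]
It is negative, because the quadratic has discriminant $36c^2-18c-\frac{207}4<0$. So $\Pi(\rho)$ is increasing and concave in $1/V$. By \eqref{eq:mix} and Jensen's inequality, $\E\Pi(\rho)\le\Pi(r)$, as required.

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

Assume $\delta>0$. The lower bound on $J_P$ follows from \eqref{eq:J} and Lemma~\ref{lem:tau}. For the upper bound, note that $\log(f/\phi_s)(y)=\log\E e^{\xi y-s\xi^2/2}$ is convex. Hence
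\[
\psi(x)=D(n_x\|f)=\tfrac{sx^2}2-\E\log\tfrac f{\phi_s}(sx+\sqrt sN)
\]
satisfies $\psi''\le s$. By \eqref{eq:interp}, $\B(p,s)\le p\psi(-1)+(1-p)\psi(1)\le I_P(s)+s\delta/2$.

To bound $J_P'$, we use two known facts. The first is the mismatched estimation identity \cite{Verdu}. It states that $2D_P'(s)$ is the mean-square difference, under $f$, between the posterior means for the two priors. That difference is $(\log(f/g_h))'$, so
\[
D_P'(s)=\tfrac12\int f\,\bigl[(\log(f/g_h))'\bigr]^2.
\]
The second is the Gaussian log-Sobolev inequality \cite{Gross}: $D(\tilde f\|n_x)\le\frac s2\int\tilde f\,[(\log(\tilde f/n_x))']^2$ for smooth densities $\tilde f$.

We apply it to each component of $g_h$, using the standard decomposition of entropy over a mixture (see \cite{CM}). Let $\pi_{-1}=p$ and $\pi_1=1-p$. For $j=\pm1$, define
\[
q_j=\int\frac{\pi_jn_jf}{g_h},\qquad f_j=\frac{\pi_jn_jf}{q_jg_h}.
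\]
Then $f=\sum_jq_jf_j$, and $f_j/n_j$ is a constant multiple of $f/g_h$. Therefore
\begin{equation}\label{eq:lsi}
D_P(s)=D(q\|\pi)+\sum_jq_jD(f_j\|n_j)\le D(q\|\pi)+sD_P'(s).
\end{equation}

Next, $q_1-q_{-1}=\E\Psi_s'(h+s\xi)$. The same expectation under the binary input equals $\pi_1-\pi_{-1}$. So \eqref{eq:interp} gives $|q_1-\pi_1|\le\delta s^2\|m_s'\|_\infty/4$. We also have $4p(1-p)=1-(\E\xi)^2\ge\delta$. Finally, \eqref{eq:mix} and \eqref{eq:rho} give $s\|m_s'\|_\infty\le2r/\sqrt{2\pi e}$. Bounding relative entropy by the $\chi^2$ divergence, we get
\[
D(q\|\pi)\le\frac{(q_1-\pi_1)^2}{p(1-p)}\le\frac{\delta s^2r^2}{2\pi e}.
\]
By \eqref{eq:lsi}, $(2D_P/s)'\ge-\delta r^2/(\pi e)$. Differentiating \eqref{eq:J} and using Lemma~\ref{lem:tau} now gives $J_P'\ge-\delta\gamma$.

\section{Proof of Lemma \ref{lem:mgl}}\label{app:mgl}

Let $k_s$ be the density of $sW+\sqrt sN$, with $W$ uniform on $[-1,1]$. That is,
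\[
k_s(w)=\phi_s(w)\int_0^1\cosh(wz)e^{-sz^2/2}dz.
\]
Since $\nu_s(h)=\E\tanh(h+sW+\sqrt sN)$, symmetrization gives
\[
\nu_s(h)=2\int_0^\infty\frac{\sinh2h}{\cosh2h+\cosh2w}\,k_s(w)\,dw.
\]
This is positive for $h>0$, so \eqref{eq:nu} proves strict monotonicity.

For $w\ge0$,
\[
\partial_w\partial_s\log k_s(w)=\frac w{s^2}-\frac12\operatorname{Cov}\bigl(z^2,z\tanh(wz)\bigr),
\]
where $z$ has density proportional to $\cosh(wz)e^{-sz^2/2}$ on $[0,1]$. The function $z\tanh(wz)$ is $w$-Lipschitz in $z^2$. So the covariance is at most $w\operatorname{Var}(z^2)\le w/4$, and the mixed derivative is nonnegative for $s\le\sqrt8$. It follows that $k_{s'}/k_s$ is nonincreasing on $[0,\infty)$.

The ratio $\nu_{s'}(h)/\nu_s(h)$ is the average of $k_{s'}/k_s$ under the density proportional to $k_s(w)/(\cosh2h+\cosh2w)$ on $[0,\infty)$. These densities increase with $h>0$ in the likelihood-ratio order. Hence the ratio is nonincreasing in $h$, and its limit at infinity is $1$. By \eqref{eq:nu},
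\[
\mathsf M'(\B(p,s))=\frac{s'}s\cdot\frac{\nu_{s'}(h)}{\nu_s(h)}.
\]
Since $h$ decreases with $p$, this slope is nondecreasing in $p$ and is at least $s'/s$.

\section{Proof of Lemma \ref{lem:sep}}\label{app:sep}

\emph{Proof of \eqref{eq:sepD}.} Rescale the outputs to have unit noise variance. At SNR $s'<1/100$, identity \eqref{eq:interp} gives
\[
g_h(y)-f(y)=\tfrac{s'\delta}2\,\E\phi''(y-\sqrt{s'}\,T)
\]
for some random $T\in[-1,1]$. The $\chi^2$ bound and the joint convexity of $(a,b)\mapsto a^2/b$ yield
\[
D_P(s')\le\frac{(s'\delta)^2}4\max_{a^2\le4s'}\int\frac{\phi''(y)^2}{\phi(y-a)}dy=\frac{(s'\delta)^2}4\max_{a^2\le4s'}e^{a^2}(2+4a^2+a^4)\le(s'\delta)^2.
\]
Thus $D_P(s')/s'\le\delta^2/100$.

At SNR $s$, we have $\E_fY^2=1+s-s\delta$. Under $g_h$, the variable $Y^2$ has the law of $(\sqrt s+N)^2$. The variational formula for relative entropy, with test function $-\eta Y^2$ and $\eta\ge0$, gives
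\[
D_P(s)\ge-\eta(1+s-s\delta)+\tfrac12\log(1+2\eta)+\frac{\eta s}{1+2\eta}\ge\eta s\delta-\eta^2(1+2s).
\]
Optimizing over $\eta$ gives $D_P(s)/s\ge s\delta^2/(4+8s)\ge\delta^2/12$, which proves \eqref{eq:sepD}.

\emph{Proof of \eqref{eq:septau}.} Use $w_\ell$ from \eqref{eq:layers}, and let $\omega=\max\{|w_0|,|w_1|\}$. Then $|w_\ell|\le\omega$, $|h|\le\omega$ and $|x|\le2\omega/s$.

We first bound the left side. The function $m_{s'}$ is even, takes values in $[0,1]$, and satisfies $|m_{s'}''|\le2$. Coupling $T_x$ and $T_0$ through \eqref{eq:tri} gives $|\E m_{s'}'(s'T_x)|\le2s'|x|/3$. By Taylor's theorem,
\begin{equation}\label{eq:left}
\tau(x,0,s')-\tau(x,h,s')\le s'\min\bigl\{1,h^2+\tfrac23s'|xh|\bigr\}\le1.01\,s'\min\{1,\omega^2\}.
\end{equation}

For the right side, fix $v\ge s$ and recall that $b(u,v)=\Pb[\sqrt v|N|\le u]$. We have
\[
\Pb\bigl[|w+\sqrt vN|\le s\ell\bigr]=e^{-w^2/2v}\int_{-s\ell}^{s\ell}\phi_v(u)\cosh\frac{wu}v\,du\le b(s\ell,v)\,e^{-w^2(1-\ell^2)/2v}.
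\]
Here we used Chebyshev's integral inequality on $[0,s\ell]$, the bound $\sinh z/z\le e^{z^2/6}$, and $s^2\le3v$. Next, $b(s\ell,v)\ge\ell\,b(s,v)$ by concavity, and $1-e^{-z}\ge z/(1+z)$ for $z\ge0$. Substituting into \eqref{eq:layers}, with $v=s+V$, gives
\begin{equation}\label{eq:right}
\theta(s)-\tau(x,h,s)\ge\frac2{\max\{1,\omega^2\}}\,\E\Bigl[\frac{b(s,v)}{2v+1}\Bigr]\int_0^1\ell(1-\ell^2)w_\ell^2\,d\ell.
\end{equation}

Since $w_\ell=(1-\ell)w_0+\ell w_1$, the integral equals $w_0^2/15+w_0w_1/10+w_1^2/12$. Minimizing over either variable shows that it is at least $11\omega^2/300$.

On $v\ge s$, both $b(s,v)$ and $1/(2v+1)$ are positive, decreasing and convex, and hence so is their product. As $\E v\le\sqrt8+\pi^2/12<3.66$,
\[
\E\Bigl[\frac{b(s,v)}{2v+1}\Bigr]\ge\frac{b(s,3.66)}{8.32}\ge\frac s{\sqrt8}\cdot\frac{b(\sqrt8,3.66)}{8.32}>\frac{0.86\,s}{8.32\sqrt8}>0.036\,s.
\]
So the right side of \eqref{eq:right} is at least $0.00264\,s\min\{1,\omega^2\}$. The right side of \eqref{eq:left} is at most $0.002525\,s\min\{1,\omega^2\}$, and \eqref{eq:septau} follows.

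\end{document}
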